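\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}

\begin{document}
\title{A Short Proof of the Measurement Bounds for Tensor Rank Minimization over Finite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a tensor of dimension $n$, order $d$ and rank at most $r$ over a finite field from random linear measurements. Emad and Milenkovic showed that, asymptotically, $nrd$ measurements are necessary and sufficient, and they gave corresponding bounds under noise. We give a short, self-contained proof of these results. The counting theorem behind the original converse is replaced by one observation: if the factors of a tensor begin with unit vectors chosen by a parity check, then all their remaining coordinates appear as entries of the tensor. The proof also gives strong converses, covers ranks $r=o(n^{d-1})$ for fixed $d$, and yields matching bounds in the noisy case.
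\end{abstract}

\section{Introduction}

Rank minimization recovers an array from linear measurements by choosing the consistent array of least rank. Over a finite field $\F$, a measurement takes only $q$ values, so the number of measurements required is governed by the number of low-rank arrays. For matrices this number is classical, and the recovery threshold was determined by Tan, Balzano and Draper~\cite{TBD}.

Emad and Milenkovic~\cite{EM} treated tensors of order $d\geq3$. They proved that the number of measurements must be asymptotically larger than $nrd-r\log_q r$, and that $Cnrd$ measurements suffice for every constant $C>1$. For measurements sent through a $q$-ary symmetric channel, they obtained the same two bounds multiplied by factors $\lambda$ and $\gamma$, respectively.

The difficulty lies in the converse. A sum of $r$ outer products is described by $nrd$ symbols, but different descriptions can give the same tensor, and one must show that little is lost in this way. The proof in~\cite{EM}, which is the only earlier one we know, imports a counting theorem of Roth~\cite{Roth}, estimates the binomial coefficients and products in it, and applies Fano's inequality.

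Here we fix a vanishing fraction of the $nrd$ symbols so that each of the others is an entry of the tensor. The count then needs no linear algebra and no uniqueness theorem for tensor decompositions, and the noise-free converse follows by the pigeonhole principle. Roth's count has sharper lower-order terms for $r\leq n$, but the asymptotic bounds do not require them.

The closest construction we know is that of Khavari and Rabusseau~\cite{KR}. To bound a VC-dimension, they make the $nr$ factor coordinates of one mode appear as tensor entries. The parity check lets us do this in all $d$ modes at once, which supplies the factor $d$. Indexing rank-one tensors by a code, or rook placement, is an idea of Catalisano, Geramita and Gimigliano~\cite{CGG}, who used it to bound dimensions of secant varieties; see also~\cite{Draisma}. The probabilistic steps are standard. Lemma~\ref{upper} and the union bounds are as in~\cite{EM,TBD}, and the noisy converse is the threshold argument of Wolfowitz~\cite{Wolf} and of Verd\'u and Han~\cite{VH}.

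Section~\ref{model} sets up the problem and counts low-rank tensors. Sections~\ref{clean} and~\ref{noisy} prove the noise-free and noisy theorems, numbered as in~\cite{EM}. The only probabilistic limit theorem they use is the weak law of large numbers. The Appendix, on which no theorem depends, discusses lower-order terms.

\section{The Model}\label{model}

Fix a prime power $q$ and write $[n]=\{1,\dots,n\}$. Limits are taken as $n\to\infty$, and the integers $d\geq2$, $r\geq1$ and $m$ may depend on $n$. The set $\cT=\cT(n;d;r;q)$ of tensors of rank at most $r$ consists of all sums
\begin{equation}\label{def}
\sum_{i=1}^{r}\mathbf{u}_i^{(1)}\otimes\cdots\otimes\mathbf{u}_i^{(d)},
\qquad \mathbf{u}_i^{(j)}\in\F^n .
\end{equation}

The unknown $\T^*$ is uniform on $\cT$. Independently of it, we draw a list $\cM=(\mathbf{M}^{(1)},\dots,\mathbf{M}^{(m)})$ of sensing tensors whose entries are independent and uniform on $\F$. For any tensor $\T$, put
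\[
\y_{\T}=\big(\langle\mathbf{M}^{(1)},\T\rangle,\dots,\langle\mathbf{M}^{(m)},\T\rangle\big),
\]
where $\langle\cdot,\cdot\rangle$ is the sum of the entrywise products. A nonzero linear form takes all values equally often, so
\begin{equation}\label{unif}
\y_{\mathbf{D}}\text{ is uniform on }\F^m\text{ for every fixed }\mathbf{D}\neq\mathbf{0}.
\end{equation}
A decoder sees $\cM$ and either $\y=\y_{\T^*}$ or a noisy copy of $\y$. It outputs $\hat\T$, and its error probability is $P_e=\Pr(\hat\T\neq\T^*)$.

\begin{lemma}[Upper Bound]\label{upper}
$|\cT|\leq q^{nrd}$.
\end{lemma}
\begin{proof}
The vectors in (\ref{def}) have $nrd$ coordinates in all.
\end{proof}

\begin{lemma}[Lower Bound]\label{lower}
If $k\in[n]$ and $r\leq k^{d-1}$, then $|\cT|\geq q^{(n-k)rd}$.
\end{lemma}
\begin{proof}
Consider the words in $[k]^d$ whose coordinate sum is divisible by $k$. Any $d-1$ coordinates of such a word determine the remaining one, and there are $k^{d-1}$ such words. Fix a set $\cW$ of $r$ of them.

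Let $\mathbf{e}_1,\dots,\mathbf{e}_k$ be the unit vectors of $\F^k$. Choose arbitrary vectors $\mathbf{x}_w^{(j)}\in\F^{n-k}$ for $w\in\cW$ and $j\in[d]$, and set
\[
\T=\sum_{w\in\cW}\big(\mathbf{e}_{w_1},\mathbf{x}_w^{(1)}\big)\otimes\cdots\otimes\big(\mathbf{e}_{w_d},\mathbf{x}_w^{(d)}\big)\in\cT,
\]
where the parentheses denote concatenation. For $w\in\cW$, $j\in[d]$ and $t\in[n-k]$,
\[
T_{w_1,\dots,w_{j-1},\,k+t,\,w_{j+1},\dots,w_d}=x_w^{(j)}(t).
\]
Indeed, because of the unit vectors, the summand indexed by $v$ vanishes at this position unless $v_l=w_l$ for all $l\neq j$, and that forces $v=w$. Thus $\T$ determines every $\mathbf{x}_w^{(j)}$, and the $q^{(n-k)rd}$ choices give distinct tensors.
\end{proof}

For the converses we assume
\begin{equation}\label{range}
r^{1/(d-1)}=o(n).
\end{equation}
This holds whenever $d\geq3$ and $r\leq n$, however $d$ varies. For fixed $d$ it says $r=o(n^{d-1})$. Under (\ref{range}), the two lemmas with $k=\lceil r^{1/(d-1)}\rceil$ give
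\begin{equation}\label{count}
\log_q|\cT|=(1-o(1))\,nrd.
\end{equation}

\begin{remark}[Scope]\label{scope}
The converses in~\cite{EM} state no restriction on $r$, but their proof requires $r\leq n$: it uses a positive lower bound on $\prod_{i=0}^{r-1}(q^n-q^i)$, which is zero for $r>n$. So (\ref{range}) includes every case established there. Some restriction is necessary. For $d=3$ and $r=n^2$ the stated bound is about $3n^3$, while $|\cT|\leq q^{n^3}$ and (\ref{union}) below show that $n^3+n$ measurements suffice. We make no claim of a sharp threshold outside (\ref{range}).

We say that $m$ is \emph{asymptotically larger} than $a$ if $\liminf m/a\geq1$. This is the sense in which~\cite{EM} proves its converses, since Fano's inequality loses a factor $1-P_e$. The Appendix treats the stricter reading ``$m>a$ for all large $n$.'' Under (\ref{range}) we eventually have $\log_q r\leq d\log_q n$, so
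\begin{equation}\label{same}
nrd-r\log_q r=(1-o(1))\,nrd.
\end{equation}
\end{remark}

\begin{remark}[Matrices]\label{matrix}
Let $d=2$ and $r\leq n$. The matrices $[\mathbf{A}\mid\mathbf{A}\mathbf{X}]$, with $\mathbf{A}\in\F^{n\times r}$ of rank $r$ and $\mathbf{X}\in\F^{r\times(n-r)}$, are distinct members of $\cT$. Each successive column of $\mathbf{A}$ has at least $q^n-q^{n-1}\geq q^{n-1}$ choices. Hence
\[
\log_q|\cT|\geq2nr-r^2-r\geq(1-1/n)(2nr-r^2).
\]
With this in place of (\ref{count}), both converse proofs below give the matrix bounds noted in~\cite{EM}, in which $2nr-r^2$ replaces $nrd$.
\end{remark}

\section{Noise-free Scenario}\label{clean}

\subsection{Converse}

\begin{theorem}[Converse I]\label{conv1}
Assume (\ref{range}). If $m\leq c\,nrd$ for a constant $c<1$, then $P_e\to1$ for every decoder. In particular, $P_e\to0$ is possible only if $m$ is asymptotically larger than $nrd-r\log_q r$.
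\end{theorem}
\begin{proof}
For fixed $\cM$, the decoder has at most $q^m$ possible inputs, so it is correct on at most $q^m$ members of $\cT$. By (\ref{count}),
\[
1-P_e\leq q^m/|\cT|\leq q^{(c-1+o(1))nrd}\to0.
\]
The last assertion follows by applying this along subsequences and using (\ref{same}).
\end{proof}

\subsection{Achievability}

The minimum-rank decoder returns a tensor $\T$ of least rank with $\y_{\T}=\y$. Let $E$ be the event that $\y_{\T}=\y$ for some $\T\in\cT\setminus\{\T^*\}$. Outside $E$, the unique minimizer is $\T^*$.

\begin{theorem}[Achievability I]
For any $r$ and $d$, if $m>C_1nrd$ for a constant $C_1>1$, then $\Pr(E)\to0$.
\end{theorem}
\begin{proof}
Condition on $\T^*$. By (\ref{unif}) with $\mathbf{D}=\T^*-\T$, each $\T\neq\T^*$ is consistent with probability $q^{-m}$. Therefore
\begin{equation}\label{union}
\Pr(E)\leq|\cT|\,q^{-m},
\end{equation}
and this is at most $q^{nrd-m}\to0$ by Lemma~\ref{upper}.
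\end{proof}

\section{Noisy Scenario}\label{noisy}

Fix $\epsilon\in[0,1]$. The decoder now receives $\tilde\y=\y+\z$, where $\z$ is independent of $(\T^*,\cM)$. The coordinates of $\z$ are independent, equal to $0$ with probability $1-\epsilon$, and equal to each nonzero symbol with probability $\epsilon/(q-1)$. Let $p$ be the probability mass function of $\z$. With $0\log0=0$, put
\begin{gather*}
h_q(x)=-x\log_q\frac{x}{q-1}-(1-x)\log_q(1-x),\\
\lambda(x,q)=\frac{1}{1-h_q(x)}.
\end{gather*}
This is the function $\lambda$ of~\cite{EM}. If $\epsilon=1-1/q$, then $\lambda(\epsilon,q)=\infty$; the observations are independent of $\T^*$, and no $m$ suffices. We set this case aside.

\subsection{Converse}

\begin{theorem}[Converse II]
Assume (\ref{range}) and write $\lambda=\lambda(\epsilon,q)$. If $m\leq c\lambda nrd$ for a constant $0<c<1$, then $P_e\to1$ for every decoder. In particular, $P_e\to0$ is possible only if $m$ is asymptotically larger than $\lambda\,[nrd-r\log_q r]$.
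\end{theorem}
\begin{proof}
Fix $\cM$. Each of the $q^m$ received words is decoded correctly for at most one pair $(\T^*,\z)$, and that pair has probability $p(\z)/|\cT|$. So for every $\theta>0$,
\begin{equation}\label{shot}
1-P_e\leq\Pr\big(p(\z)>\theta\big)+\theta q^m/|\cT|.
\end{equation}
A decoder may ignore measurements, so we may take $m=\lfloor c\lambda nrd\rfloor$, which tends to infinity. Fix $\delta>0$ with $c(1+\lambda\delta)<1$, and let $\theta=q^{-m(h_q(\epsilon)-\delta)}$.

The variable $-\log_q p(\z)$ is a sum of $m$ i.i.d.\ terms of mean $h_q(\epsilon)$, so the first term of (\ref{shot}) tends to zero by the law of large numbers. By (\ref{count}), the second term is
\[
q^{m(1/\lambda+\delta)}/|\cT|\leq q^{(c(1+\lambda\delta)-1+o(1))nrd}\to0.
\]
The last assertion follows as in Theorem~\ref{conv1}.
\end{proof}

\subsection{Achievability}

Suppose $\epsilon<\eta<1-1/q$, with $\eta$ fixed. Let $\cB\subseteq\F^m$ be the set of words of Hamming weight at most $\eta m$. The decoder returns a tensor $\T$ of least rank with $\tilde\y-\y_{\T}\in\cB$. Let $E$ be the event that $\T^*$ fails this test or that another member of $\cT$ passes it. Again, $\T^*$ is the unique minimizer outside $E$.

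\begin{theorem}[Achievability II]
For any $r$ and $d$, if $m>C_2\lambda(\eta,q)\,nrd$ for a constant $C_2>1$, then $\Pr(E)\to0$. In particular, the condition $m>C_2\gamma\,nrd$ of~\cite{EM} suffices, where
\[
\gamma=\frac{\ln q}{2(1-1/q-\eta)^2}.
\]
\end{theorem}
\begin{proof}
Under noise of level $\eta$, a word of weight $s$ has probability $(\frac{\eta}{q-1})^s(1-\eta)^{m-s}$. This decreases in $s$ and equals $q^{-mh_q(\eta)}$ at $s=\eta m$. Hence $|\cB|\leq q^{mh_q(\eta)}$.

Condition on $\T^*$. For $\T\neq\T^*$, the word $\tilde\y-\y_{\T}=\y_{\T^*-\T}+\z$ is uniform by (\ref{unif}). Therefore
\begin{align*}
\Pr(E)&\leq\Pr(\z\notin\cB)+|\cT|\,|\cB|\,q^{-m}\\
&\leq\Pr(\z\notin\cB)+q^{nrd-m/\lambda(\eta,q)}.
\end{align*}
The first term tends to zero by the law of large numbers, and the second by the hypothesis on $m$.

Finally, $\phi(x)=(1-h_q(x))\ln q$ and its derivative vanish at $x=1-1/q$, and $\phi''(x)=\frac{1}{x(1-x)}\geq4$. This gives Pinsker's inequality $\phi(\eta)\geq2(1-1/q-\eta)^2$, that is, $\lambda(\eta,q)\leq\gamma$.
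\end{proof}

Since $\eta$ can be taken arbitrarily close to $\epsilon$, the two noisy bounds meet. Under (\ref{range}) and for $\epsilon<1-1/q$, the threshold is $\lambda(\epsilon,q)\,nrd$, and rank minimization attains it.

\appendices
\section{Lower-order Terms}

One might read the converses of~\cite{EM} as inequalities that hold for all large $n$, with no relative error. That reading is false in general. For fixed rank and order it is true, and Lemma~\ref{lower} is enough to prove it.

\emph{Growing rank.} Take $q=d=3$, $r=n$ and no noise. There are $N=(3^n-1)^3/4$ tensors of rank one, and $N+r\leq3^{3n}/4$. Counting multisets of at most $r$ of them gives
\[
|\cT|\leq\binom{N+r}{r}\leq\Big(\frac{e\,3^{3n}}{4r}\Big)^r.
\]
With only $m=\lceil3nr-r\log_3r-r/4\rceil$ measurements, (\ref{union}) already gives $\Pr(E)\leq(3^{1/4}e/4)^r\to0$.

\emph{Fixed rank and order.} Fix $r$, $d$ and $\epsilon<1-1/q$, and write $\lambda=\lambda(\epsilon,q)$. We claim that $P_e\to0$ forces $m>\lambda nrd$ for all large $n$. It suffices to bound $P_e$ away from zero at $m=\lfloor\lambda nrd\rfloor$. Lemma~\ref{lower} with $k=r$ gives $|\cT|\geq q^{nrd-O(1)}$.

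If $\epsilon>0$, take $\theta=q^{-mh_q(\epsilon)-m^{1/4}}$ in (\ref{shot}). The summands of $-\log_qp(\z)$ have positive variance, so the first term tends to $1/2$ by the central limit theorem. The second is at most $q^{O(1)-m^{1/4}}\to0$.

If $\epsilon=0$, condition on $\T^*$. The nonzero differences $\T-\T^*$ with $\T\in\cT$ determine at least $(|\cT|-1)/(q-1)$ lines through the origin. Let $X$ count those lines on which all measurements vanish. These events have probability $q^{-m}$, and they are pairwise independent because two linearly independent tensors have jointly uniform measurements. So $\mu=\mathbb{E}X$ is bounded away from zero, uniformly in $\T^*$, and the Cauchy--Schwarz inequality gives
\[
\Pr(X>0)\geq\mu^2/\mathbb{E}X^2\geq\mu/(1+\mu).
\]
(Pairwise independence is used in the same way for matrices in~\cite{TBD}.) The event $X>0$ is $E$. Given $(\y,\cM)$, the tensor $\T^*$ is uniform on the consistent members of $\cT$, and on $E$ there are at least two. Hence $P_e\geq\Pr(E)/2$, which proves the claim.

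\end{document}
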